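\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Cs}{\sum C_j}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Approximability of coupled task scheduling with a prescribed order of the first tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-machine scheduling of $n$ coupled tasks with exact delays when the jobs must start in a given order, and ask how much this order can cost. Without it, unit tasks admit small constant approximation factors for the makespan and for the total completion time. With it, we show that both objectives are $\NP$-hard to approximate within a factor of $c\log n$, and we give an $O(\log^2 n)$-approximation based on discrepancy rounding. For arbitrary task lengths the best polynomial-time factors are $\Theta(\sqrt n)$ for the makespan and $(1-o(1))n$ for the total completion time, unless $\mathcal P=\NP$. The same bounds hold unconditionally for the worst-case ratio between the optima with and without the order.
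\end{abstract}

\section{Introduction}\label{sec:intro}

The coupled task problem (CTP) goes back to Shapiro~\cite{shapiro}. A job consists of two tasks separated by an exact delay, during which the machine may work on other jobs. The standard example is a radar that sends a pulse and must be free when the echo returns. Further applications are surveyed in~\cite{khatami}.

Jobs often have to be started in a given order, for instance in order of arrival. Condotta and Shakhlevich~\cite{condotta} proved that minimizing the makespan under such an order is strongly $\NP$-hard even for unit tasks. Fischer and Gy\"orgyi~\cite{fg} proved the same for the total completion time. They gave constant-factor approximations for many variants, including a factor of $1.5$ for unit tasks without an order, but no algorithm for the ordered variant. One might expect a constant factor there too, since only the idle times remain to be chosen. We therefore ask: \emph{how much can a prescribed order cost, in the optimal value and in approximability?} Neither cost turns out to be bounded by a constant, even for unit tasks.

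Formally, each job $j\in\{1,\dots,n\}$ has a first task of length $a_j\ge1$, a delay $L_j\ge0$ and a second task of length $b_j\ge1$, all integers. If it starts at time $S_j\ge0$, its tasks occupy $[S_j,S_j+a_j)$ and $[C_j-b_j,C_j)$, where $C_j=S_j+a_j+L_j+b_j$ is its completion time. A schedule is \emph{feasible} if no two tasks overlap. It is \emph{ordered} if it is feasible and $S_1<\dots<S_n$. The second tasks may appear in any order. Rounding all starting times down preserves every inequality $S_j-S_i\ge c$ with $c\in\Z$, so we consider integer starting times only. We call $[y,y+1)$ \emph{slot} $y$. Logarithms have base $2$.

We use three-field notation~\cite{graham} with the conventions of~\cite{fg}, where $\pi_a$ marks the prescribed order. For example, $1|(1,L_j,1,\pi_a)|\Cs$ is the ordered problem with unit tasks, and $(a,L_j,b,\pi_a)$ means that all jobs share the lengths $a$ and $b$. The \emph{price of the order} of an instance is the best objective value of an ordered schedule divided by that of a feasible schedule.

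Table~\ref{tab:results} gives our results. For arbitrary lengths the bounds match. For unit tasks they show polylogarithmic growth, with an exponent between $1$ and $2$ that we do not determine. To our knowledge, no approximation guarantee or inapproximability factor was previously stated for these ordered problems.

\begin{table}[ht]
\centering
\begin{tabular}{ll|ll}
Task lengths & Objective & $\NP$-hard factor & Achieved factor\\ \hline
unit or fixed & $\Cmax$, $\Cs$ & $c\log n$ (Thm.~\ref{thm:unithard}) & $O(\log^2n)$ (Thm.~\ref{thm:unitalg})\\
arbitrary & $\Cmax$ & $\sqrt n/21$ (Thm.~\ref{thm:sqrthard}) & $9\lceil\sqrt n\,\rceil$ (Thm.~\ref{thm:sqrtalg})\\
arbitrary & $\Cs$ & $(1-\varepsilon)n$ (Thm.~\ref{thm:linhard}) & $n$ (Thm.~\ref{thm:linalg})
\end{tabular}
\caption{Approximability of ordered CTP for large $n$. Up to constant factors, the same bounds hold for the worst-case price of the order (Theorem~\ref{thm:price}).}
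\label{tab:results}
\end{table}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:complex} contains the hardness results and Section~\ref{sec:approx} the algorithms. Section~\ref{sec:price} treats the price of the order, and Section~\ref{sec:concl} discusses the remaining gap.

\section{Literature review}\label{sec:lit}

Most work on CTP concerns the makespan without an order. Orman and Potts~\cite{orman} classified many special cases, and strong $\NP$-hardness for unit tasks follows from Yu et al.~\cite{yu}. Ageev and Kononov~\cite{ak} gave a $3.5$-approximation for arbitrary lengths and proved that a factor of $2-\varepsilon$ is $\NP$-hard. Ageev and Baburin~\cite{ab} obtained a factor of $7/4$ for unit tasks.

The complexity of minimizing the total completion time was studied by Chen and Zhang~\cite{chen} and Kubiak~\cite{kubiak}. Fischer and Gy\"orgyi~\cite{fg} gave the first approximation algorithms for this objective and suggested inapproximability as a direction for research. More recently, Kubiak~\cite{kubiak26} considered the maximum lateness.

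The results closest to ours are the two $\NP$-hardness theorems for ordered unit tasks in~\cite{condotta,fg}. We use the first as a black box. The idea of surrounding a hard instance with helper jobs comes from the proof of the second. Hwang and Lin~\cite{hwang} solved special cases with a fixed job sequence. Sequences of first tasks also serve as solution encodings in heuristics, and Barbosa and Melo~\cite{barbosa} observe that their first-fit rule can miss the optimum even when it is given an optimal sequence. An analogue of the price of the order is the gap between permutation schedules and general schedules in flow shops~\cite{psw,ns}.

Our algorithm for unit tasks uses the theorem of Beck and Fiala~\cite{bf}; see~\cite{brs} for another use of discrepancy in scheduling. Choosing delays at successively finer scales while the congestion grows slowly is an idea of Leighton, Maggs and Rao~\cite{lmr}. Letting a density grow by $O(1/\log n)$ on each level of a binary tree is familiar from sparse tables~\cite{ikr}.

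\section{Complexity results}\label{sec:complex}

All three reductions start from the following result.

\begin{proposition}[Condotta and Shakhlevich~\cite{condotta}]\label{prop:cs}
It is strongly $\NP$-hard to decide whether an instance $I$ of $1|(1,L_j,1,\pi_a)|\Cmax$ has an ordered schedule of makespan at most a given integer $C$.
\end{proposition}

Fix such a pair $(I,C)$, written in unary, where $I$ has $m\ge1$ jobs. We assume that $C\ge2m$ and $C\ge L_j+2$ for all $j$, as otherwise the answer is no.

Each instance that we construct is a sequence of copies of $I$ and of \emph{helpers}. Helpers are jobs with unit tasks unless stated otherwise. Going through the sequence from time $0$, we allot one slot to each helper and $C$ slots to each copy of $I$. Let $s_j$ be the slot allotted to helper $j$. The \emph{size} of a consecutive part of the sequence is the number of its allotted slots. It is at least the number of jobs in that part.

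The helpers are divided into \emph{groups}, and each helper has a \emph{target} $t_j$ for the start of its second task. We first specify the targets of each group up to a common translation. At the end of a construction we translate the groups so that the second tasks, placed at their targets, are disjoint and come after all allotted slots. We then set $L_j=t_j-s_j-1$. If $(I,C)$ is a yes-instance, we obtain an ordered schedule by starting each helper $j$ at $s_j$ and processing each copy of $I$ within its own slots. We call this the \emph{planned schedule}.

In an arbitrary ordered schedule, the \emph{lag} of helper $j$ is $u_j=S_j-s_j$. Two facts are immediate.
\begin{itemize}
\item[(F1)] The second task of helper $j$ starts at $t_j+u_j$.
\item[(F2)] If jobs $j$ and $j+1$ are both helpers, then $u_{j+1}\ge u_j$.
\end{itemize}
For a part that begins and ends with a helper, the \emph{excess} is the lag of its last job minus the lag of its first job. The starting times of these two jobs differ by at least the excess. The lemmas below hold for all translations of the groups, since they never compare targets from different groups.

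A \emph{switch} consists of $C$ front helpers, a copy of $I$, and $C$ back helpers. These helpers form one group, with targets $0,1,\dots,2C-1$ in this order.

\begin{lemma}\label{lem:switch}
If $(I,C)$ is a no-instance, a switch has excess at least $1$ in every ordered schedule.
\end{lemma}
\begin{proof}
Suppose that the excess is at most $0$, and measure time from the start of the first job of the switch. Then all its first tasks lie in slots $0,\dots,3C-1$. For some number $D$, the second task of each front helper starts $D$ slots after its first task, and that of each back helper starts $D-C$ slots after its first task. Front helpers start in slots $0,\dots,2C-1$, and back helpers start in slots $C,\dots,3C-1$. Hence their $2C$ second tasks lie in slots $D,\dots,D+2C-1$ and fill them.

Let $f$ be the time at which the first task of the last front helper ends. Slots $D+f,\dots,D+2C-1$ must hold second tasks of back helpers, so slots $f+C,\dots,3C-1$ hold first tasks of back helpers. Each job of the copy of $I$ starts in one of the slots $f,\dots,2C-1$. It completes before time $3C$ because $L_j+2\le C$, and therefore it completes by time $f+C$. Thus the copy is processed within $[f,f+C]$, a contradiction.
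\end{proof}

We next enlarge this excess. Let $X_1$ be a switch. For a power of two $\gamma$, let $X_{2\gamma}$ consist of $\gamma$ helpers with targets $\gamma,\dots,2\gamma-1$, then $X_\gamma$, and then $\gamma$ helpers with targets $0,\dots,\gamma-1$. The $2\gamma$ new helpers form a new group. The size of $X_\gamma$ is $3C+2\gamma-2$.

\begin{lemma}\label{lem:double}
If $(I,C)$ is a no-instance, $X_\gamma$ has excess at least $\gamma$ in every ordered schedule.
\end{lemma}
\begin{proof}
We use induction, starting from Lemma~\ref{lem:switch}. Let $u^-$ and $u^+$ be the lags of the first and last job of $X_{2\gamma}$. By (F2) and the induction hypothesis, the $\gamma$ leading helpers have lags in $[u^-,u^+-\gamma]$, and the $\gamma$ trailing helpers have lags in $[u^-+\gamma,u^+]$. By (F1), their $2\gamma$ second tasks all lie within $[u^-+\gamma,u^++\gamma]$. Hence $u^+-u^-\ge2\gamma$.
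\end{proof}

So far the excess is only linear in the size. To go further, we let the same helpers force new excess at many scales. Choose $h$ with $3C\le2^h<6C$, so $h\ge3$, and put $\gamma=2^h$. For $k\ge1$, let $M_k$ be the smallest prime that is at least $7$ and does not divide $k$. Put $\ell_0=\gamma$ and $\ell_k=M_k\ell_{k-1}$. We define parts $Y_k$ as follows.
\begin{itemize}
\item $Y_0$ consists of $\gamma$ helpers, called \emph{probes}, with targets $0,\dots,\gamma-1$, followed by $X_\gamma$.
\item $Y_k$ consists of $M_k$ copies of $Y_{k-1}$, numbered $i=0,\dots,M_k-1$. The targets of the probes in copy $i$ are decreased by $ki\ell_{k-1}$.
\end{itemize}
The $\ell_k$ probes of $Y_k$ form a single group, and all other groups stay separate. The size of $Y_k$ is at most $4\ell_k$.

\begin{lemma}\label{lem:tower}
The parts $Y_k$ have the following properties.
\begin{enumerate}[(i)]
\item The targets of the probes of $Y_k$ are distinct modulo $\ell_k$ and lie in $[-k\ell_k,\gamma)$.
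\item $\ell_h\le2^{5h}$.
\item If $(I,C)$ is a no-instance, $Y_k$ has excess at least $k\ell_k$ in every ordered schedule.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction; it is clear for $k=0$. If two targets in $Y_k$ agree modulo $\ell_k$, they agree modulo $\ell_{k-1}$. They therefore belong to corresponding probes of copies $i$ and $i'$, with $ki\equiv ki'\pmod{M_k}$. This gives $i=i'$. No target increases in the construction, and every target is at least $-(k-1)\ell_{k-1}-k(M_k-1)\ell_{k-1}\ge-k\ell_k$.

For (ii), let $p_1=7<p_2<\cdots$ be the primes from $7$ on. Bertrand's postulate gives $p_i<2^{i+2}$. If $M_k=p_i$, then $p_1\cdots p_{i-1}$ divides $k$, which happens for at most $h/7^{i-1}$ values $k\le h$. Hence
\[
\log\ell_h=h+\sum_{k=1}^h\log M_k\le h+h\sum_{i\ge1}\frac{i+2}{7^{i-1}}\le5h.
\]

For (iii), let $u^-$ and $u^+$ be the lags of the first and last job of $Y_k$. We claim that the second tasks of its probes lie within
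\begin{equation}\label{eq:window}
[\,u^--\ell_k/4,\ u^+-k\ell_k+\ell_k/4\,].
\end{equation}
This interval must then have length at least $\ell_k$, which implies (iii).

For $k=0$, the lags of the probes lie in $[u^-,u^+-\gamma]$ by (F2) and Lemma~\ref{lem:double}. Their second tasks thus lie within $[u^-,u^+]$.

Now let $k\ge1$, and write $\ell=\ell_{k-1}$ and $M=M_k$. For $0\le i<M$, let $v_i$ be the lag of the first job of copy $i$ minus $ki\ell$. Put $v_M=u^+-kM\ell$. By (F2), the last job of copy $i$ has lag at most $v_{i+1}+k(i+1)\ell$. Apply the induction hypothesis to this copy and take the shift of its targets into account. The second tasks of its $\ell$ probes then lie within
\begin{equation}\label{eq:copy}
[\,v_i-\ell/4,\ v_{i+1}+5\ell/4\,].
\end{equation}
Comparing lengths gives $v_{i+1}\ge v_i-\ell/2$.

These losses cannot accumulate. Let $0\le i<i'\le M$ and $r=i'-i$. By the last inequality and~\eqref{eq:copy}, the $r\ell$ second tasks of the probes in copies $i,\dots,i'-1$ lie within
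\[
[\,v_i-(r-1)\ell/2-\ell/4,\ v_{i'}+(r-1)\ell/2+5\ell/4\,].
\]
Comparing lengths again gives $v_{i'}\ge v_i-\ell/2$. Consequently, every interval~\eqref{eq:copy} is contained in $[v_0-3\ell/4,\ v_M+7\ell/4]$. Since $v_0=u^-$, $v_M=u^+-k\ell_k$ and $7\ell\le\ell_k$, this proves~\eqref{eq:window}.
\end{proof}

\begin{theorem}\label{thm:unithard}
There is a constant $c>0$ such that $1|(1,L_j,1,\pi_a)|\Cmax$ and $1|(1,L_j,1,\pi_a)|\Cs$ are $\NP$-hard to approximate within a factor of $c\log n$, even if all delays are at most $9n$.
\end{theorem}
\begin{proof}
Take $h$ consecutive copies of $Y_h$, numbered $r=0,\dots,h-1$, and put $N=h\ell_h$. The total size is at most $4N$. By Lemma~\ref{lem:tower}(ii), the number of jobs satisfies
\[
N\le n\le4N\le2^{7h}<(6C)^7,
\]
so the construction takes polynomial time.

The groups that do not consist of probes have consecutive targets and at most $3N$ members in total. We place them one after another within $[4N,7N]$. We translate the targets of the probes of copy $r$ by $8N+r\ell_h$. By Lemma~\ref{lem:tower}(i), these targets are then all distinct and lie in $[7N,9N)$. In particular, all delays are at most $9n$.

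For a yes-instance, the planned schedule has $\Cmax\le9N$ and $\Cs\le9Nn$. For a no-instance, each copy of $Y_h$ has excess at least $N$ by Lemma~\ref{lem:tower}(iii). The $n/h$ jobs of copy $r$ therefore start at time $rN$ or later, and every ordered schedule has
\[
\Cmax\ge hN,\qquad \Cs\ge\frac nh\sum_{r=0}^{h-1}rN=\frac{h-1}{2}Nn\ge\frac h3Nn.
\]
For both objectives, the two cases differ by a factor of at least $h/27\ge(\log n)/189$.
\end{proof}

Long second tasks allow much stronger amplification. A \emph{trap} consists of a \emph{wall job}, a switch and $r$ \emph{chasers}, in this order. The wall job is a helper whose second task has length $W$ and target $T$. The chasers are helpers with targets
\[
T-1=\theta_1>\theta_2>\dots>\theta_r,\qquad\text{where }\theta_i-\theta_{i+1}\le W.
\]
The wall job and the chasers form one group.

\begin{lemma}\label{lem:trap}
If $(I,C)$ is a no-instance, then in every ordered schedule the lag of the $i$th chaser exceeds that of the wall job by at least $T+W-\theta_i$.
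\end{lemma}
\begin{proof}
Let $y_i$ be $\theta_i$ plus this difference of lags. By (F1), feasibility requires $y_i\notin[T,T+W)$. Lemma~\ref{lem:switch} and (F2) give $y_1\ge T$, and hence $y_1\ge T+W$. If $y_i\ge T+W$, then (F2) gives $y_{i+1}\ge y_i-W\ge T$, and hence $y_{i+1}\ge T+W$.
\end{proof}

\begin{theorem}\label{thm:sqrthard}
$1|(1,L_j,b_j,\pi_a)|\Cmax$ is $\NP$-hard to approximate within a factor of $\sqrt n/21$.
\end{theorem}
\begin{proof}
Let $q\ge3C\ge6$ be an integer; for the reduction we take $q=3C$. Define
\[
W_r=r(q+1),\qquad T_1=q,\qquad T_{r+1}=T_r+W_r+q.
\]
The instance consists of traps $r=1,\dots,q$. The second task of the wall job of trap $r$ has length $W_r$ and target $T_r$. The $r$ chasers of this trap have targets $T_i-(r-i+1)$ for $i=r,r-1,\dots,1$. Consecutive targets differ by $T_i-T_{i-1}+1=W_i\le W_r$, as required.

Each interval $[T_i,T_i+W_i)$ is preceded by $q$ free slots, and chasers of different traps use different ones. We can therefore translate all these groups by the same amount. The total size, and hence $n$, is at most $q(1+3C+q)\le3q^2$. We place the groups of the switches within $[3q^2,4q^2]$ and translate the other groups by $4q^2$.

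For a yes-instance, the planned schedule has makespan
\[
4q^2+T_q+W_q=5q^2+q(q+1)^2/2\le2q^3.
\]
For a no-instance, Lemma~\ref{lem:trap} shows that trap $r$ has excess at least
\[
T_r+W_r-T_1\ge W_1+\dots+W_r\ge qr^2/2.
\]
Summing over $r$, every ordered schedule has makespan at least $q^4/6$. The two cases differ by a factor of at least $q/12>\sqrt n/21$.
\end{proof}

\begin{theorem}\label{thm:linhard}
For every fixed $\varepsilon\in(0,1)$, $1|(1,L_j,b_j,\pi_a)|\Cs$ is $\NP$-hard to approximate within a factor of $(1-\varepsilon)n$.
\end{theorem}
\begin{proof}
Take one trap with $q=\lceil(3C+1)/\varepsilon\rceil$ chasers. Its size is $P=1+3C+q$, and $q<n\le P$, so $q>(1-\varepsilon)n$. Place the group of the switch within $[P,P+2C]$. Give the wall job the target $T=P+2C+q$ and the chasers the targets $T-1,\dots,T-q$. Let $W=qnT$.

For a yes-instance, every job except the wall job completes by time $T$ in the planned schedule. Thus $\Cs\le nT+W=(q+1)nT$. For a no-instance, the wall job and, by Lemma~\ref{lem:trap}, all chasers complete after time $W$. Thus $\Cs\ge(q+1)W$, which is $q$ times as large.
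\end{proof}

\section{Approximation results}\label{sec:approx}

We first record lower bounds on the optimum. We then treat fixed processing times, which include unit tasks, and afterwards arbitrary processing times.

\subsection{Lower bounds on the optimum}

The following bounds are standard; compare~\cite[Section~4.1]{fg}. They hold because $C_j\ge a_j+L_j+b_j$ and the machine processes one task at a time.

\begin{lemma}\label{lem:lb}
Every feasible schedule, ordered or not, satisfies
\begin{enumerate}[(i)]
\item $\Cmax\ge\Lambda:=\max\{\sum_j(a_j+b_j),\ \max_j(a_j+L_j+b_j)\}$,
\item $\Cs\ge\sum_j(a_j+L_j+b_j)$,
\item $\Cs\ge(a+b)n(n+1)/2$, if $a_j=a$ and $b_j=b$ for all $j$.
\end{enumerate}
\end{lemma}

\subsection{Ordered CTP with fixed processing times}

We reserve idle time between dyadic blocks of jobs, so that each block can be shifted without violating the order. We then choose the shifts, from large blocks to small ones, so that the second tasks are spread out at finer and finer scales. A greedy step removes the remaining conflicts.

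To measure the spread, let $w$ be a power of two and $g\in\Z^n$. For $y\in\Z$, define
\[
\tau_w(y)=\frac{\max\{0,w-|y|\}}{w^2},\qquad \rho_w(g;y)=\sum_{j=1}^n\tau_w(y-g_j),
\]
and put $\rho_w(g)=\max_y\rho_w(g;y)$. We have $0\le\tau_w\le1/w$, and
\begin{align}
\tau_w(y)&=\bigl(|y+w|-2|y|+|y-w|\bigr)/(2w^2),\label{eq:kinks}\\
\tau_{2w}(y)&=\tfrac14\tau_w(y+w)+\tfrac12\tau_w(y)+\tfrac14\tau_w(y-w).\label{eq:refine}
\end{align}
The shifts come from the vector form of the Beck--Fiala theorem.

\begin{proposition}[Beck and Fiala~\cite{bf}]\label{prop:bf}
Given rational vectors $v_1,\dots,v_r$ with $\|v_i\|_1\le\Delta$, one can find signs $\varepsilon_i\in\{-1,1\}$ with $\|\sum_i\varepsilon_iv_i\|_\infty\le2\Delta$ in polynomial time.
\end{proposition}

We recall the argument, starting from $\varepsilon=0$. Call a coordinate active if its absolute values in the vectors $v_i$ with $|\varepsilon_i|<1$ sum to more than $\Delta$. There are fewer active coordinates than such vectors. Keep the signs already found, and require the active coordinates of $\sum_i\varepsilon_iv_i$ to remain zero. A vertex of the resulting polytope in $[-1,1]^r$ fixes another sign. Once a coordinate becomes inactive, it changes by at most $2\Delta$.

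\begin{lemma}\label{lem:round}
Let $w$ be a power of two and $g\in\Z^n$, and let the jobs be partitioned into blocks of at most $\ell$ jobs. In polynomial time one can find $z\in\{0,w,2w\}^n$, constant on each block and zero on the block of job $1$, such that
\[
\rho_w(g+z)\le\rho_{2w}(g)+85\ell/w.
\]
\end{lemma}
\begin{proof}
We apply Proposition~\ref{prop:bf} to weighted Faber--Schauder coefficients. For a finitely supported function $f$ on $\Z$, put $\Gamma f(y)=f(y)$ if $w$ divides $y$. Every other integer $y$ is an odd multiple of $\delta=w/2^i$ for a unique $i\in\{1,\dots,\log w\}$, and we put
\[
\Gamma f(y)=\Bigl(\frac32\Bigr)^i\Bigl[f(y)-\frac{f(y-\delta)+f(y+\delta)}2\Bigr].
\]
The map $\Gamma$ is linear. The maximum of $|f|$ on the multiples of $w/2^i$ exceeds its maximum on the multiples of $w/2^{i-1}$ by at most $(2/3)^i\|\Gamma f\|_\infty$. Summing over $i$ gives
\begin{equation}\label{eq:invert}
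\|f\|_\infty\le3\|\Gamma f\|_\infty.
\end{equation}

Now let $f$ be an integer translate of $\tau_w$. Its values on the multiples of $w$ sum to $1/w$. For a function of the form $|y-c|$, the square bracket above vanishes unless $|y-c|<\delta$. This holds for at most one odd multiple $y$ of $\delta$, and there the bracket has absolute value at most $\delta$. By~\eqref{eq:kinks}, $\Gamma f$ therefore has at most $2+3\log w$ nonzero entries, which are easy to list, and
\begin{equation}\label{eq:column}
\|\Gamma f\|_1\le\frac1w+\sum_{i\ge1}\Bigl(\frac32\Bigr)^i\frac{2}{w^2}\cdot\frac{w}{2^i}=\frac7w.
\end{equation}

For each block $B$, let
\[
f_B(y)=\frac12\sum_{j\in B}\bigl(\tau_w(y-g_j-w)-\tau_w(y-g_j)\bigr).
\]
Then $\|f_B\|_\infty\le\ell/(2w)$, and $\|\Gamma f_B\|_1\le7\ell/w$ by~\eqref{eq:column}. Give the block of job $1$ the sign $-1$. Choose the other signs by applying Proposition~\ref{prop:bf} to the vectors $\Gamma f_B$ of the other blocks. By~\eqref{eq:invert},
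\[
\Bigl\|\sum_B\varepsilon_Bf_B\Bigr\|_\infty\le\frac{42\ell}{w}+\frac{\ell}{2w}=:\eta.
\]
Let $z'$ equal $w$ on the blocks with sign $1$, and $0$ on the others. For every $y$,
\begin{align*}
\rho_w(g+z';y)&=\tfrac12\rho_w(g;y)+\tfrac12\rho_w(g;y-w)+\sum_B\varepsilon_Bf_B(y)\\
&\le\tfrac12\rho_w(g;y)+\tfrac12\rho_w(g;y-w)+\eta.
\end{align*}
Repeat the procedure with $g+z'$ in place of $g$ to obtain $z''$, and let $z=z'+z''$. By~\eqref{eq:refine},
\begin{align*}
\rho_w(g+z;y)&\le\tfrac14\rho_w(g;y)+\tfrac12\rho_w(g;y-w)+\tfrac14\rho_w(g;y-2w)+2\eta\\
&=\rho_{2w}(g;y-w)+85\ell/w.\qedhere
\end{align*}
\end{proof}

\begin{algorithm}[ht]
\caption{}\label{alg:A}
\textbf{Input}: $n\ge2$ jobs with $a_j=a$ and $b_j=b$ for all $j$

\textbf{Output}: an ordered schedule
\begin{enumerate}
\item Let $p=\max\{a,b\}$ and $h=\lceil\log n\rceil$. Let $A$ be the smallest power of two with $A\ge2000h$. Put $w_k=2^kA$, $\beta_k(j)=\lfloor(j-1)/2^k\rfloor$ and $d_j=\lfloor(a+L_j)/p\rfloor$.
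\item Set $x_j:=A(j-1)+\sum_{k=0}^{h-1}2w_k\beta_k(j)$ for all $j$.
\item For $k=h-1,\dots,0$, apply Lemma~\ref{lem:round} with $w=w_k$ and $g=x+d$, where jobs with the same value of $\beta_k$ form a block. Add the resulting vector $z^k$ to $x$.\label{step:shift}
\item For $j=1,\dots,n$, set $S_j:=p(x_j+e_j)$, where $e_j\in\{0,\dots,A/2-1\}$ is the smallest value for which job $j$ overlaps none of the jobs $1,\dots,j-1$.\label{step:greedy}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:algA}
Algorithm~\ref{alg:A} runs in polynomial time and returns an ordered schedule with $S_j\le Kpj$ for all $j$, where $K=(4h+1)A=O(\log^2n)$.
\end{lemma}
\begin{proof}
The running time follows from Lemma~\ref{lem:round}. After step~\ref{step:shift},
\[
x_j=A(j-1)+\sum_{k=0}^{h-1}\bigl(2w_k\beta_k(j)+z^k_j\bigr).
\]
The vector $z^k$ is constant on blocks and has entries in $[0,2w_k]$. Each summand is thus nondecreasing in $j$, and $x_{j+1}\ge x_j+A$. Since $z^k_j=0$ when $\beta_k(j)=0$, each summand is also at most $4w_k\beta_k(j)\le4A(j-1)$. This gives the correct order and the bound on $S_j$. It remains to show that $e_j$ exists.

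Before step~\ref{step:shift} we have $\rho_{w_h}(x+d)\le n/w_h\le1/A$. In round $k$ the blocks have at most $2^k$ jobs, so the additive loss in Lemma~\ref{lem:round} is at most $85/A$. The final vector $g=x+d$ therefore satisfies
\[
\rho_A(g)\le(1+85h)/A<1/20.
\]
Since $\tau_A\ge1/(2A)$ on $[-A/2,A/2]$, every integer $y$ satisfies
\begin{equation}\label{eq:sparse}
|\{i:|g_i-y|\le A/2\}|<A/10.
\end{equation}

Call $[py,p(y+1))$ \emph{period} $y$. The first task of job $i$ lies in period $x_i+e_i$, and its second task lies within periods $g_i+e_i$ and $g_i+e_i+1$. All first tasks of jobs $i<j$ end by time $px_j$, so only their second tasks can obstruct job $j$.

The second task of $i$ can meet the first task of $j$ only if $x_j+e_j-g_i-e_i\in\{0,1\}$. This excludes at most two values of $e_j$ and requires $|g_i-x_j|\le A/2$. It can meet the second task of $j$ only if $|g_j+e_j-g_i-e_i|\le1$. This excludes at most three values and requires $|g_i-g_j|\le A/2$. By~\eqref{eq:sparse}, fewer than $(2+3)A/10=A/2$ values are excluded, so one remains.
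\end{proof}

\begin{theorem}\label{thm:unitalg}
Algorithm~\ref{alg:A} is a factor-$O(\log^2n)$ approximation for $1|(a,L_j,b,\pi_a)|\Cmax$ and $1|(a,L_j,b,\pi_a)|\Cs$ simultaneously.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:algA} gives $C_j\le Kpj+(a+L_j+b)$. Hence the makespan is at most $(K+1)\Lambda$. Summing over $j$ and using Lemma~\ref{lem:lb}(ii) and (iii), the total completion time is also at most $K+1$ times the optimum.
\end{proof}

If $a\ge b$, and in particular for unit tasks, every ordered schedule has $C_j\ge pj+L_j+b$. Each job then completes within a factor of $K+1$ of its completion time in any ordered schedule. The same schedule thus approximates every nonnegatively weighted sum of completion times.

\subsection{Ordered CTP with arbitrary processing times}

For arbitrary lengths, two simple algorithms match Theorems~\ref{thm:sqrthard} and~\ref{thm:linhard}. For a set $B$ of jobs, write $p(B)=\sum_{j\in B}(a_j+b_j)$.

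\begin{algorithm}[ht]
\caption{}\label{alg:B}
\textbf{Input}: $n$ jobs with arbitrary task lengths

\textbf{Output}: an ordered schedule
\begin{enumerate}
\item Let $q=\lceil\sqrt n\,\rceil$, and open a batch with job $1$. For $j=2,\dots,n$, add $j$ to the current batch $B$ if $|B|<q$ and $p(B\cup\{j\})\le\Lambda/q$. Otherwise open a new batch with $j$.
\item Start the first job of each batch when all earlier batches are complete. Start each other job $j$ at the earliest time $S_j\ge S_{j-1}+a_{j-1}$ that causes no overlap.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sqrtalg}
Algorithm~\ref{alg:B} is a factor-$9\lceil\sqrt n\,\rceil$ approximation for $1|(a_j,L_j,b_j,\pi_a)|\Cmax$.
\end{theorem}
\begin{proof}
The schedule is ordered by construction. Each starting time has to avoid $O(n)$ explicit intervals, so the running time is polynomial.

At most $q$ batches have $q$ jobs. Every other batch except the last has, together with its successor, processing time more than $\Lambda/q$. A batch belongs to at most two such pairs, so there are fewer than $2q$ pairs. Hence there are at most $3q$ batches.

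Consider a batch $B$ with at least two jobs, so that $p(B)\le\Lambda/q$. For $i<j$ in $B$, the second task of $i$ excludes at most $(a_j+b_i)+(b_j+b_i)\le2p(\{i,j\})$ integer starting times of $j$. Nothing else obstructs $j$. The time between consecutive first tasks of $B$ thus totals at most $2(|B|-1)p(B)$, and the last job of $B$ starts at most $2|B|p(B)\le2\Lambda$ after the first. Every batch, including one with a single job, therefore takes at most $3\Lambda$ time. The makespan is at most $9q\Lambda$, and Lemma~\ref{lem:lb}(i) completes the proof.
\end{proof}

\begin{theorem}\label{thm:linalg}
Starting each job when its predecessor completes is a factor-$n$ approximation for $1|(a_j,L_j,b_j,\pi_a)|\Cs$.
\end{theorem}
\begin{proof}
Each of the $n$ completion times is at most $\sum_j(a_j+L_j+b_j)$. Apply Lemma~\ref{lem:lb}(ii).
\end{proof}

\section{The price of the order}\label{sec:price}

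Lemma~\ref{lem:lb} holds without the order, so the factors in Theorems~\ref{thm:unitalg}--\ref{thm:linalg} also bound the price of the order from above. For a lower bound with unit tasks we use a simpler relative of $Y_k$. Put
\[
P_k=(k+2)2^{k-1},\qquad Q_k=k2^{k-1},
\]
so that $P_k=Q_k+2^k$ and $Q_{k+1}=Q_k+P_k$. Define lists of delays by $U_0=(0)$ and $U_{k+1}=(U_k+P_k,\ U_k)$, where $P_k$ is added to every entry of the first half. For example, $U_3=(12,11,9,8,4,3,1,0)$. The largest entry of $U_k$ is $Q_k$.

\begin{lemma}\label{lem:U}
Suppose that $2^k$ consecutive jobs with unit tasks have delays $U_k+\lambda$. In an ordered schedule, let $s$ be the start of their earliest first task and $f$ the end of their latest first task. Then their second tasks lie within $[s+1+\lambda+Q_k,\ f+1+\lambda]$, and $f-s\ge P_k$.
\end{lemma}
\begin{proof}
The second assertion follows from the first, since the interval contains $2^k$ disjoint unit tasks. The first assertion is clear for $k=0$.

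For the step from $k$ to $k+1$, let $(s,f')$ and $(s',f)$ be the corresponding times for the two halves. By induction, $f'+P_k\le s'+P_k\le f$ and $s'\ge f'\ge s+P_k$. Also by induction, the second tasks of the two halves lie within
\[
[s+1+\lambda+P_k+Q_k,\ f'+1+\lambda+P_k]\quad\text{and}\quad[s'+1+\lambda+Q_k,\ f+1+\lambda],
\]
respectively. Both intervals are contained in $[s+1+\lambda+Q_{k+1},\ f+1+\lambda]$.
\end{proof}

\begin{theorem}\label{thm:price}
The supremum of the price of the order over instances with $n$ jobs has the following bounds, where the lower bounds in (i) and (ii) hold for infinitely many $n$.
\begin{enumerate}[(i)]
\item For unit tasks and either objective, it lies between $(1/4-o(1))\log n$ and $O(\log^2n)$.
\item For arbitrary lengths and $\Cmax$, it lies between $\sqrt n/21$ and $9\lceil\sqrt n\,\rceil$.
\item For arbitrary lengths and $\Cs$, it equals $n$.
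\end{enumerate}
\end{theorem}
\begin{proof}
Only the lower bounds remain. For (i), concatenate $k^2$ copies of $U_k$, so that $n=k^22^k$ and $k=(1-o(1))\log n$. By Lemma~\ref{lem:U}, the first tasks of each copy span at least $P_k$ time. Every ordered schedule thus has
\[
\Cmax\ge k^2P_k=\frac{k+2}{2}\,n,\qquad
\Cs\ge2^kP_k\binom{k^2}{2}=\Bigl(1-\frac1{k^2}\Bigr)\frac{k+2}{4}\,n^2.
\]
Without the order, follow~\cite{fg}: sort the jobs by nondecreasing delay and start each in the first free slot. Each new second task comes after all previous ones, so the schedule is feasible. The $i$th job completes by time $2i+Q_k$, and $Q_k=n/(2k)$. This gives $\Cmax\le(2+o(1))n$ and $\Cs\le(1+o(1))n^2$, which proves (i).

For (ii), let $I$ consist of two jobs with unit tasks and delays $0$ and $2$, in this order, and let $C=4$. This is a no-instance, but the two jobs fit into four slots if their order is reversed. Apply the construction of Theorem~\ref{thm:sqrthard} with any $q\ge12$. Every ordered schedule has makespan at least $q^4/6$. Following the plan, with the order reversed inside each copy of $I$, gives a feasible schedule of makespan at most $2q^3$.

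For (iii), let all delays be $0$, and let all tasks except $a_1$ have length $1$. Every ordered schedule has $\Cs\ge na_1$, while processing job $1$ last gives $\Cs=a_1+O(n^2)$. Now let $a_1$ tend to infinity.
\end{proof}

\section{Conclusion}\label{sec:concl}

Prescribing the order of the first tasks removes the sequencing decision from CTP, yet it makes the problem much harder to approximate. For unit tasks, the constant factors known without the order are impossible unless $\mathcal P=\NP$, although a polylogarithmic factor can be achieved. For arbitrary lengths, we determined both the approximability and the price of the order up to constant factors.

For unit tasks a factor of $\log n$ remains between our bounds. Behind it is an elementary question. What is the least $F(n)$ such that, for all integers $d_1,\dots,d_n$, there are integers $0\le s_1<\dots<s_n<F(n)$ for which the sums $s_j+d_j$ are distinct? Adding a large constant to all $d_j$ turns this into an ordered CTP instance in which first and second tasks cannot meet. Lemmas~\ref{lem:U} and~\ref{lem:algA} then give
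\[
\tfrac12n\log n+n\le F(n)\le O(n\log^2n)
\]
when $n$ is a power of two. We leave the exact order of $F(n)$ open.

\end{document}
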